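# A Short Proof that Island Wrappers are Learnable from Marked Text

Claude

*Autonomous unpublished manuscript*

**Abstract.** An island wrapper extracts tuples of strings from a document by means of delimiters, called anchors. Grieser, Jantke, Lange, and Thomas showed that these wrappers are learnable in the limit from marked text if each anchor language has at most $k$ elements. Their argument uses three kinds of auxiliary learners and leaves out the verification of the hardest one.

We give a short and complete proof with a single learner. It rests on one observation, proved by counting letters: if deleting anchors from a wrapper that extracts something loses no extraction, then it creates none. The learner ignores the marked positions.

## 1 Motivation

A user who wants data from a collection of Web pages should only have to point at a few instances. A learning system then has to find a *wrapper*, that is, a program which extracts the rest. All the examples it receives are positive. A wrapper that extracts too little is therefore refuted sooner or later, whereas one that extracts too much is never refuted. Any proof of learnability must explain how the second kind of error is avoided.

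GRIESER, JANTKE, LANGE, and THOMAS [3] studied this problem for island wrappers. They represented these wrappers by advanced elementary formal systems (AEFSs), which are logic programs over strings with stratified negation (cf. also [6]). Unrestricted island wrappers are not learnable (cf. [3, Theorem 10]). The main result of [3], its Theorem 11, states that they become learnable once the cardinality of the anchor languages is bounded. This is the theorem we reprove.

## 2 Introduction

The difficulty is already visible in a very small document.

> ⟨ul⟩⟨li⟩Oslo⟨/li⟩⟨li⟩Lima⟨/li⟩⟨/ul⟩

Figure 1.

The left anchor ⟨li⟩ and the right anchor ⟨/li⟩ extract *Oslo* and *Lima*. They do not extract the long string reaching from *Oslo* to *Lima*, because an extracted string may not contain a right anchor. If the letter *m* is admitted as a second right anchor, then *Li* is gained and *Lima* is lost. So a new anchor both permits and forbids extractions, and SHINOHARA's theorem on elementary formal systems with boundedly many rules [8], which needs monotonicity, does not apply.

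The proof in [3] cuts each document at the marked positions. Three kinds of learners process the initial pieces, the final pieces, and the gaps between extracted strings, and their outputs are assembled into a wrapper. The abstract of the sequel [4] also describes a decomposition into subproblems. The gap learner of [3] returns the first candidate consistent with the data, and its verification is omitted. That step needs a real argument. Over $\{a,b\}$, for instance, the right anchor $aa$ and the subsequent left anchor $b$ produce the gaps $a^ib$ with $i\ge3$. The anchors $a$ and $b$ are consistent with all these gaps, but they also produce $aab$.

We do not decompose the problem. In Section 3, we show that a wrapper built from some of the target's anchors is correct as soon as it covers the target's examples. In Section 4, we add anchors one at a time until such a wrapper is among finitely many surviving candidates, and we select a candidate that extracts least.

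The second step uses known ideas. Bounding the number of rules to make a search finite goes back to SHINOHARA [8], who builds on WRIGHT [9]. Search trees of the kind used here occur in the work of JAIN and SHARMA [5], and the preference for minimal consistent hypotheses is classical (cf. ANGLUIN [1]). Our contribution is Theorem 1, which makes these ideas work in the presence of negation. The proofs use no result from the literature.

## 3 Island Wrappers

We first restate the definitions of [3] in a notation that treats left and right anchors alike. Then we prove the one property of island wrappers that needs a new idea.

### 3.1 Wrappers and Matches

Let $\Sigma$ be a finite alphabet. A string *avoids* a language $L\subseteq\Sigma^+$ if none of its contiguous substrings lies in $L$.

**Definition 1** *An island wrapper of arity $n\ge1$ is given by a tuple $W=(W_1,\dots,W_{2n})$ of anchor languages $W_j\subseteq\Sigma^+$. A $W$-match of a document $D\in\Sigma^+$ is a factorization*
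$$D=z_0\,a_1\,z_1\,a_2\,z_2\cdots a_{2n}\,z_{2n}$$
*into non-empty strings such that*

1. *$a_j\in W_j$ for $1\le j\le 2n$, and*
2. *$z_{j-1}$ avoids $W_j$ for $2\le j\le 2n$.*

*The match yields the example $(s,D)$, where $s=(z_1,z_3,\dots,z_{2n-1})$. The set of all examples yielded by $W$-matches is denoted by $E(W)$.*

Thus $W_{2i-1}$ and $W_{2i}$ are the left and right anchor languages of the $i$-th extracted string. For comparison, Figure 2 shows the rules that define island wrappers in [3], with variables and predicates renamed. The predicate $p_j$ defines $W_j$, and variables range over $\Sigma^+$.

$$
\begin{array}{l}
w(Z_1,Z_3,\dots,Z_{2n-1},\;Z_0A_1Z_1\cdots A_{2n}Z_{2n})\leftarrow\\
\qquad p_1(A_1),\ nc\text{-}p_2(Z_1),\ p_2(A_2),\ \dots,\ nc\text{-}p_{2n}(Z_{2n-1}),\ p_{2n}(A_{2n}).\\[2pt]
nc\text{-}p_j(X)\leftarrow \mathit{not}\ c\text{-}p_j(X).\\
c\text{-}p_j(X)\leftarrow p_j(X).\qquad c\text{-}p_j(XY)\leftarrow c\text{-}p_j(X).\qquad c\text{-}p_j(XY)\leftarrow c\text{-}p_j(Y).
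\end{array}
$$

Figure 2.

By the last two lines, $nc\text{-}p_j(z)$ holds iff $z$ avoids $W_j$. Hence $w(s,D)$ holds iff $(s,D)\in E(W)$.

As in [3], $\mathcal{AE}^k_{iw}$ is the class of island wrappers with $\mathit{card}(W_j)\le k$ for all $j$. To *output* such a wrapper means to output the rules of Figure 2 and the facts $p_j(u)\leftarrow$ for $u\in W_j$, in a fixed order. Membership in $E(W)$ is decidable for these wrappers, since one can try all factorizations of the document.

### 3.2 Deleting Anchors

For wrappers of the same arity, we write $V\subseteq W$ if $V_j\subseteq W_j$ for all $j$.

**Theorem 1** *If $V\subseteq W$ and $\emptyset\ne E(W)\subseteq E(V)$, then $E(V)=E(W)$.*

*Proof.* Take any $W$-match, cut each $z_i$ down to its first letter, and replace each $a_j$ by a shortest string in $W_j$. The result is a $W$-match $\mu$. Since $V\subseteq W$, each factor of any $V$-match is at least as long as the corresponding factor of $\mu$.

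Fix $j$ and $u\in W_j$. Let $x$ and $y$ be the parts of $\mu$ before and after its $j$-th anchor. Replacing this anchor by $u$ gives a $W$-match of $xuy$. As $E(W)\subseteq E(V)$, the document $xuy$ also has a $V$-match. In that match, at least $|x|$ letters precede the $j$-th anchor and at least $|y|$ letters follow it. So this anchor lies inside $u$.

Thus every string in $W_j$ contains a string in $V_j$, and whatever avoids $V_j$ avoids $W_j$. Together with $V\subseteq W$, this shows that every $V$-match is a $W$-match. □

## 4 Learning Island Wrappers from Marked Text

### 4.1 The Learning Model

The model of [3] is a version of GOLD's identification in the limit [2]. A *marked text* for $W$ is a sequence $(D_1,P_1),(D_2,P_2),\dots$ of documents $D_m$ and finite sets $P_m$. Each element $(s,p)$ of $P_m$ consists of a tuple $s$ with $(s,D_m)\in E(W)$ and the positions $p$ in $D_m$ that a fixed interpretation assigns to the components of $s$. We then say that the example $(s,D_m)$ is *presented* at stage $m$. Every example in $E(W)$ must be presented at some stage.

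A *wrapper learner* (WIM) is an algorithm that outputs a wrapper after each stage. It *learns* a class from marked text if, for every $W$ in the class and every marked text for $W$, its outputs are eventually equal to one wrapper $V$ with $E(V)=E(W)$.

### 4.2 Learnability

**Theorem 2** ([3, Theorem 11]) *Let $k\ge1$. There is a WIM that learns $\mathcal{AE}^k_{iw}$ from marked text.*

*Proof.* For $V\in\mathcal{AE}^k_{iw}$, let $c_m(V)$ be the number of examples $(s,D)\in E(V)$ with $|D|\le m$. This number is finite and computable. The learner grows a tree whose nodes are labelled by wrappers and are either open or closed.

> **WIM $M$:** The first example presented reveals the arity $n$. When it arrives, create an open root labelled by the wrapper with $2n$ empty anchor languages. At each stage $m$, read $(D_m,P_m)$ and execute (α1) and (α2).
>
> (α1) While there are an open node with label $V$ and an example $(s,D)\notin E(V)$ presented so far, take the first such pair and close the node. For each $j$ with $\mathit{card}(V_j)<k$ and each non-empty substring $u\notin V_j$ of $D$, give the node an open child labelled by $V$ with $u$ added to $V_j$.
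>
> (α2) Among the labels of open nodes that minimize $c_m$, output the lexicographically first. If there is no open node, output $(\emptyset,\emptyset)$.

Run $M$ on a marked text for $W\in\mathcal{AE}^k_{iw}$. If $E(W)=\emptyset$, then $M$ always outputs $(\emptyset,\emptyset)$, which is correct. So let $E(W)\neq\emptyset$.

*The tree stops changing.* A node is closed at most once, and it then receives finitely many children. A label at depth $d$ has $d$ anchors in total, so the depth is at most $2nk$. Hence only finitely many nodes are ever created. In particular, (α1) always terminates, and from some stage on the open nodes are fixed. Let $F$ be the finite set of their labels. Every $V\in F$ satisfies $E(W)\subseteq E(V)$, for otherwise its node would eventually be closed.

*Once the root exists, some open node always has a label $V\subseteq W$.* This is true of the root. Suppose such a node is closed because of $(s,D)$, and take a $W$-match that yields $(s,D)$. It is not a $V$-match. It does satisfy Condition 2 of Definition 1 for $V$, because $V\subseteq W$. So it has an anchor $a_j\in W_j\setminus V_j$. Then $\mathit{card}(V_j)<k$, and the child obtained by adding $a_j$ to $V_j$ again has a label contained in $W$.

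*The outputs converge to a correct wrapper.* We now know that $F$ contains some $V\subseteq W$, and by Theorem 1 this wrapper is correct. Every correct $V\in F$ has $c_m(V)=c_m(W)$ for all $m$. Every other $V\in F$ has $E(V)\supsetneq E(W)$, and so $c_m(V)>c_m(W)$ for all large $m$. Since $F$ is finite, from some stage on $M$ outputs the lexicographically first correct member of $F$. □

## 5 Conclusions

The main theorem of [3] follows from a comparison of lengths and a finite search. The proof covers every finite alphabet, every arity, and every $k$, and all hypotheses belong to $\mathcal{AE}^k_{iw}$. It also gives slightly more than was stated in [3]. Since $M$ never reads a position, it suffices to tell the learner which tuples are extracted from which documents. We make no claim about efficiency.

The usual sufficient condition for learnability from positive data, finite elasticity (cf. [9, 7]), could not have replaced Theorem 1, as it fails for $k\ge2$ over $\{a,b\}$. Indeed, for $i,m\ge1$, the wrapper $(\{b\},\{b,a^m\})$ extracts $a^i$ from $bba^ibb$ iff $i<m$. What the search needs is only that a part of the target which covers all of its examples yields no others.
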